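# Regret Minimization with a Bounded Pool of Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

Gofer, Cesa-Bianchi, Gentile and Mansour showed that if only $\Lambda$ experts ever lead during $T$ rounds, then playing over the pool of all former leaders gives regret $\mathcal O(\sqrt{\Lambda T})$. We study how far this pool can be shrunk. Our learner knows $T$ and $\Lambda$ and sees all losses, but it may follow only experts in a pool of size $M$, and may add only the current leader to the pool. Against an oblivious adversary, and for every fixed $M\ge2$, we prove that the minimax expected regret is $\min\{T,\Lambda^{M/(2M-2)}\sqrt T\}$, up to factors that are polylogarithmic in $\Lambda$ and independent of $T$. Thus a pool of two experts already gives regret of about $\Lambda\sqrt T$, while for $T\ge\Lambda^2$ the original rate requires a pool of size $\Omega(\ln\Lambda)$. With a pool of one expert, the minimax regret is $\Theta(T/\ln T)$ for every fixed $\Lambda\ge2$.

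**Keywords:** Regret Minimization, Leading Experts, Lower Bounds, Bounded Pools.

## 1. Introduction

In prediction with expert advice, a learner repeatedly spreads its weight over a finite set of experts. In round $t$ it picks a distribution $\boldsymbol p_t$, each expert $i$ incurs a loss $\ell_{i,t}\in[0,1]$, and the learner pays $\boldsymbol p_t\cdot\boldsymbol\ell_t$. Write $L_{i,t}=\sum_{s\le t}\ell_{i,s}$ and $L_t^*=\min_iL_{i,t}$. The learner tries to keep the regret $R_T=\sum_{t\le T}\boldsymbol p_t\cdot\boldsymbol\ell_t-L_T^*$ small.

An expert attaining $L_t^*$ is called a leader. Gofer et al. (2013) discovered that the number of experts is irrelevant when few of them ever lead. Their algorithm $\mathrm{Hed}_C$ adds each new leader to a pool and runs a variant of Hedge on that pool. With $\Lambda$ distinct leaders its regret is $\mathcal O(\sqrt{\Lambda T})$, which they showed to be optimal.

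The pool of $\mathrm{Hed}_C$ only grows. Consider their path-planning example, in which a shortest path solver supplies the current leader. Every route that the solver has ever returned must be kept available until the end of the game, however badly it has done since. It is natural to ask how much regret we must accept if only $M$ routes can be kept, and a discarded route becomes available again only when it regains the lead.

We answer this question for every fixed $M\ge2$, up to factors polylogarithmic in $\Lambda$. Let $\mathcal R(T,\Lambda,M)$ be the minimax expected regret under this restriction, with full information, known $T$ and $\Lambda$, and an oblivious adversary. For all $M,\Lambda\ge2$ and all $T$, we prove
$$
\Omega\left(\frac{\rho}{(1+(\ln\Lambda)/M)^2}\right)\le\mathcal R(T,\Lambda,M)\le\big(M\ln(e\Lambda)\big)^{\mathcal O(M)}\rho,
\qquad \rho=\min\Big\{T,\ \Lambda^{\frac{M}{2M-2}}\sqrt T\Big\}.
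$$
The exponent of $\Lambda$ is $1$ for a pool of two experts, $3/4$ for three, and $2/3$ for four. It tends to the exponent $1/2$ of $\mathrm{Hed}_C$, but no pool of constant size reaches it.

The exponent has a simple explanation. Think of a game in which the lead advances by one unit per stage. An expert that returns to the lead from $h$ units behind refunds $h$ units to a learner who has kept it. If such a return has probability $\beta/h$ per stage, then each place in the pool earns $\beta$ per stage, *whichever expert occupies it*. The learner therefore falls behind when $\beta<1/M$. At this rate of return, $\Lambda$ experts can supply leaders for about $n=\Lambda^{1/(1-\beta)}$ stages, which force regret of about $\sqrt{nT}$.

The upper bound shows that the adversary has no substantially better strategy. The difficulty is that several experts may return together, in which case their refunds do not add up. We handle this with a recursive rule that makes the places in the pool work on separate scales.

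Finally, a pool of one expert behaves differently. Two leaders already force regret $\Omega(T/\ln T)$, and regret $\mathcal O(T\ln\Lambda/\ln T)$ is attainable.

## 2. Few leaders with a bounded pool

The adversary fixes all losses in advance. For $t=0,\dots,T$, let $a_t$ be the leader after round $t$. Ties are broken by any fixed rule that depends only on past losses. We assume $|\{a_0,\dots,a_T\}|\le\Lambda$. The learner may randomize, knows $T$ and $\Lambda$, and starts with $P_0=\emptyset$.

> For each round $t=1,\dots,T$
> 1. The learner chooses a nonempty pool $P_t\subseteq P_{t-1}\cup\{a_{t-1}\}$ with $|P_t|\le M$.
> 2. The learner chooses a distribution $\boldsymbol p_t$ supported on $P_t$.
> 3. The whole vector $\boldsymbol\ell_t$ is revealed, and the learner pays $\boldsymbol p_t\cdot\boldsymbol\ell_t$.

The value $\mathcal R(T,\Lambda,M)$ is the infimum over learners of the largest expected regret on such sequences, with any finite number of experts. If ties are broken in favor of former leaders, and then by index, $\mathrm{Hed}_C$ with $\alpha=0$ is a legal learner for $M=\Lambda$. When $M<\Lambda$, randomizing the pool is essential (Claim 10).

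The pool limits which experts may be followed. It does not limit what the learner may observe or remember. This makes our lower bounds stronger, and our algorithm for $M\ge2$ uses this freedom to monitor discarded leaders.

We call $g_t(i)=L_{i,t}-L_t^*$ the *gap* of expert $i$. The gaps satisfy
$$
g_0\equiv0,\qquad 0\le g_t(i)\le g_{t-1}(i)+1,\qquad g_t(a_t)=0. \tag{1}
$$
Since $R_T=\sum_t\boldsymbol p_t\cdot(g_t-g_{t-1})$, we say that following $i$ during the rounds $(s,t]$ *costs* $g_t(i)-g_s(i)$.

We use one standard result. Hedge with learning rate $\eta>0$ and uniform initial weights, run for $l$ rounds on at most $M$ experts, has regret at most
$$
\frac{\ln M}{\eta}+\frac{\eta l}{8} \tag{2}
$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

## 3. Related work

The few leaders setting is due to Gofer et al. (2013). Later algorithms for growing or branching sets of experts also keep the experts they have admitted (Mourtada and Maillard, 2017; Wu et al., 2021).

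The closest subsequent work is that of Hazan and Koren (2016). Their learner is told the current leader, and attains regret $\mathcal O(\sqrt{\Lambda T\ln(\Lambda T)})$ in polylogarithmic time per round. It consults few experts in each round, but draws them from buffers holding up to order $\Lambda$ former leaders. Thus it reduces the running time of $\mathrm{Hed}_C$, though not the size of its pool. The known lower bound for few leaders is $\Omega(\sqrt{\Lambda T})$, and we are not aware of an earlier one that depends on $M$.

In the memory-bounded experts problem (Srinivas et al., 2022; Peng and Zhang, 2023), any expert may be admitted at any time, and the scarce resource is space. Peng and Rubinstein (2023) obtain the nearly optimal regret $\widetilde{\mathcal O}(\sqrt{NT/S})$ for $N$ experts, provided the space $S$ is at least polylogarithmic. That model and ours are incomparable. We borrow their device of measuring a pool by its best member in each epoch.

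Rates of the form $T/\mathrm{polylog}\,T$ were found by Feige et al. (2014) for the hidden bandit problem, where the learner cannot tell which arm it is playing. Our algorithm for $M=1$ chooses a random time scale, as theirs does.

Some other ingredients also have precedents. The admission rule is that of demand paging (Sleator and Tarjan, 1985), and steering a randomized cache through its marginal probabilities is standard there (Bansal et al., 2012). Qian and Wei (2026) use negative regret against an oblivious adversary to pay for other losses. Our lower bound uses renewal processes with power-law tails, and was suggested by the urn model of Hammond and Sheffield (2013).

## 4. Adapting Hedge for a bounded pool

Throughout this section we fix $M,\Lambda\ge2$ and set
$$
\epsilon=\frac1{50M^2\ln(e\Lambda)},\qquad \beta=\frac1M+44\epsilon,\qquad K=\frac4\epsilon .
$$
Note that $\epsilon\le1/200$ and $44\epsilon\le\beta\le3/4$.

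We first separate the choice of pools from the choice of weights. A *gap sequence* of length $n$ is any sequence $(g_t,a_t)_{t=0}^n$ satisfying (1). A *pool rule* of size $j$ chooses online, possibly at random, sets $P_t\subseteq P_{t-1}\cup\{a_{t-1}\}$ of at most $j$ experts. Its *saving* is
$$
\sum_{t=1}^n\max_{i\in P_t}\big(1-g_t(i)+g_{t-1}(i)\big),
$$
where an empty pool contributes zero. Every summand is nonnegative. We speak of a *$(\sigma,C)$-rule* if the expected saving is at least $\sigma n-Ckn^\beta$ on every gap sequence of length $n$ with $k$ distinct leaders. Such a rule is told neither $n$ nor $k$.

A rule may also be run on a coarser version of a sequence. Given times $t_0<t_1<\cdots$ and a scale $D>0$, write $\Delta_r(i)=g_{t_r}(i)-g_{t_{r-1}}(i)$. The *sampled sequence* is
$$
a'_r=a_{t_r},\qquad g'_0\equiv0,\qquad g'_r(i)=\max\big\{0,\ g'_{r-1}(i)+\min\{1,\Delta_r(i)/D\}\big\}.
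$$
By induction $g'_r\le g_{t_r}/D$, so this is again a gap sequence. It also satisfies
$$
D\big(1-g'_r(i)+g'_{r-1}(i)\big)\le\max\{0,\ D-\Delta_r(i)\}. \tag{3}
$$

Our basic construction adds one expert, the *incumbent* $e_t$, to a given $(\sigma,C)$-rule $H$, where $0\le\sigma\le1$ and $C\ge1$. Every expert has a *tolerance* $A_t(i)$. The incumbent risks being dropped only when its gap exceeds its tolerance.

> **Incumbent process**
>
> Parameters: $D\ge1/\epsilon$, $\Theta\ge1$, and $c=CKD^{1-\beta}/\epsilon$.
>
> Set $e_0=a_0$ and $\bar A_0\equiv\Theta$, and perform step 3 for $t=0$. After each round $t=1,2,\dots$
> 1. For every $i$, let $\bar A_t(i)=\min\{\Theta,\max\{A_{t-1}(i),g_t(i)\}\}$ and $w_t(i)=\bar A_t(i)-A_{t-1}(i)$.
> 2. Let $i=e_{t-1}$. If $g_t(i)>\Theta$, drop $i$ (a *hard drop*). Otherwise drop it with probability $1-(A_{t-1}(i)/\bar A_t(i))^{1-\beta}$ (a *soft drop*). Set $e_t=a_t$ after a drop, and $e_t=i$ otherwise.
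> 3. Let $\mu_t$ be the distribution of $e_t$. Set $A_t=\bar A_t$, and halve $A_t(a_t)$ as long as $\mu_t(a_t)A_t(a_t)^{1-\beta}>c$.

Here $\mu_t$ is the unconditional distribution, over all the coins tossed so far. Hence $\mu_t$, $A_t$ and $w_t$ are deterministic functions of the observed sequence, and the learner can compute them. Step 3 ensures that an expert with a large tolerance is unlikely to be held.

We divide the rounds into *terms*. A term ends with round $t$ if $e_{t-1}$ is dropped, if its tolerance is halved, or if $t=n$. Round $t$ is *useful* if
$$
w_t(e_{t-1})>0\quad\text{and}\quad A_t(a_t)\le K\bar A_t(e_{t-1}).
$$
Within a term, the first useful round is the *checkpoint* $t_0$. Checkpoint $t_r$ is the first round of the term at which the sum of $w_t(e_{t-1})$ over the useful rounds in $(t_{r-1},t_r]$ reaches $D$.

In every term we run a fresh copy of $H$, with independent coins, on the sequence sampled at the checkpoints with scale $D$. The set it chooses at a checkpoint is held, together with the incumbent, until the next checkpoint or the end of the term. This defines a legal pool rule $H^+(D,\Theta)$, whose size exceeds that of $H$ by one.

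The reason for this design is as follows. Leaders in useful rounds have small tolerances, and thus large probabilities of being held. There cannot be many of them, so $H$ faces few leaders. A drop in any other round starts a term with a much larger tolerance, and this cannot happen often.

For the analysis, let
$$
W=\sum_{t=1}^n\mathbb E\,w_t(e_{t-1}),\qquad B=ck\Theta^\beta .
$$
Let $F$ and $G$ be the expected sums of the gaps $g_t(e_{t-1})$ at soft drops and at hard drops, respectively.

**Lemma 1** *On a gap sequence of length $n\ge1$ with $k$ leaders and $B\le\Theta$, the following hold for all $t$ and $i$.*

*(i) $\mu_t(i)A_t(i)^{1-\beta}\le c$. If $A_t(i)<\Theta$, then also $\mu_t(i)A_t(i)^{1-\beta}\ge c/2$.*

*(ii) $A_t(i)\ge2D/\epsilon^2$, $A_t(i)\ge\min\{\Theta,g_t(i)\}$, and $0\le w_t(i)\le1$.*

*(iii) $\mathbb E\,g_t(e_t)\le\mathbb E\,A_t(e_t)\le B$.*

*(iv) $F\le(1-\beta+\epsilon)W$, and always following the incumbent has expected cost at most $F+G+B$.*

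Cut the rounds into *segments* after every checkpoint and at the end of every term. The pool is constant on each segment. Let $S$ be the number of segments, and let $R^{\rm seg}$ be the total cost of following the best pool member on each segment.

**Lemma 2** *Under the assumptions of Lemma 1, the rule $H^+(D,\Theta)$ satisfies*
$$
\mathbb E\,R^{\rm seg}\le(1-\beta-\sigma+42\epsilon)W+2G+2B,\qquad D\,\mathbb E\,S\le2W+G+B .
$$

Applying Lemma 2 repeatedly shows that the savings of different places in the pool add up.

**Lemma 3** *For $j=0,\dots,M-1$ there is a $\big(j(\beta-42\epsilon),\epsilon^{-4j}\big)$-rule of size $j$.*

When we add the $M$-th place, the coefficient of $W$ in Lemma 2 becomes negative. This surplus pays for restarting Hedge on every segment. It remains to pay for the hard drops. For this purpose the learner, with probability $\epsilon$, uses a second mode in which it keeps one random leader forever and collects the refunds from its long absences.

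**Theorem 4** *For all $M,\Lambda\ge2$ and $T\ge1$,*
$$
\mathcal R(T,\Lambda,M)\le2e\,\big(50M^2\ln(e\Lambda)\big)^{8M+1}\,\Lambda^{\frac M{2M-2}}\sqrt T .
$$

## 5. Lower bounds

We now show that the exponent in Theorem 4 cannot be improved. The construction has only $\Lambda$ experts in total, so it applies under every tie-breaking rule. In this section we redefine
$$
\frac1\epsilon=\left\lceil8\Big(1+\frac{\ln\Lambda}M\Big)\right\rceil,\qquad\beta=\frac{1-4\epsilon}M .
$$
The game has $n$ stages, and gaps are measured in multiples of an integer $u\ge1/\epsilon$.

**The schedule.** Define positive integer random variables $Y$ and $Z$ by
$$
\mathbb P(Y=h\mid Y\ge h)=\frac\beta{h+1},\qquad Z=Y-1+\lceil\epsilon(Y+1)\rceil .
$$
Every expert other than $a_0$ has an independent schedule of *arrivals*. Its first arrival is in stage $b\in\{1,\dots,n\}$ with probability $p\,\mathbb P(Z\ge b)$, where $p$ is the normalizing constant. After arriving in stage $s$, it draws a fresh pair $(Y,Z)$. It is *launched* at the end of stage $s+Y-1$, and arrives again in stage $s+Z$. An expert is *climbing* from a launch to the following arrival, and also before its first arrival.

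**The losses.** Every loss is $1/2$ unless stated otherwise. In the first $2u$ rounds, all experts except $a_0$ have loss $1$. Each stage then has two phases.

1. *Climb.* This phase lasts $4u/\epsilon$ rounds. A climbing expert has loss $0$ as long as its gap exceeds its target. The target is $0$ if the expert arrives in this stage, and $u$ otherwise. Arrivals take effect at the end of the phase.
2. *Duel.* An independent simple random walk makes one step per round until it hits $\pm2u$. If at least two experts have gap zero when the phase starts, the two with the smallest indices get losses $(0,1)$ or $(1,0)$ according to the steps of the walk.

The sequence is truncated after $T$ rounds, or padded with losses $1/2$.

A duel between two experts advances the lead by $u$, and no learner can predict its outcome. The climbs are predictable, but a climbing expert cannot be admitted while it is behind.

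**Lemma 5** *If $n^{1-\beta}\le\epsilon\Lambda/32$, then each stage has at least two arrivals with probability at least $1-\epsilon$.*

**Lemma 6** *If, in addition, $20nu^2\le T$, then every learner with a pool of size $M$ has $\mathbb E\,R_T\ge\epsilon un/2$.*

Taking $n$ as large as these conditions allow gives our main lower bound.

**Theorem 7** *For all $M,\Lambda\ge2$ and $T\ge1$,*
$$
\mathcal R(T,\Lambda,M)=\Omega\left(\frac{\min\{T,\ \Lambda^{\frac M{2M-2}}\sqrt T\}}{(1+(\ln\Lambda)/M)^2}\right),
$$
*where the implied constant is absolute.*

**Corollary 8** *Let $\Lambda\ge2$, $T\ge\Lambda^2$ and $\kappa\ge2$. A learner that guarantees expected regret at most $\kappa\sqrt{\Lambda T}$ needs a pool of size $\Omega(\ln\Lambda/\ln\kappa)$.*

We do not know whether a pool of size $\mathcal O(\ln\Lambda)$ suffices for regret $\mathcal O(\sqrt{\Lambda T})$. The leading factor in Theorem 4 grows too quickly with $M$ to settle this.

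## 6. A pool of one expert

When $M=1$, the learner only decides when to abandon its expert for the current leader. The exponent $M/(2M-2)$ diverges, and in fact no bound of the form $f(\Lambda)T^{1-\delta}$ with $\delta>0$ is possible.

**Theorem 9** *For all $\Lambda,T\ge2$,*
$$
\frac T{4(1+\ln T)}\le\mathcal R(T,\Lambda,1)=\mathcal O\left(\frac{T\ln\Lambda}{\ln T}\right).
$$

The two bounds match for fixed $\Lambda$. We leave the exact dependence on $\Lambda$ open.

## Appendix A. Missing proofs

**Proof of Lemma 1:** (i) Steps 1 and 2 leave $\mu(i)A(i)^{1-\beta}$ unchanged, with two exceptions. If $g_t(i)>\Theta$, then $\mu_t(i)=0$ and $A_t(i)=\Theta$, so the claim holds. If $i=a_t$, the product may increase, and step 3 restores the upper bound. When step 3 halves at all, its last halving leaves the product above $c/2$. The claim follows by induction.

(ii) The assumption $B\le\Theta$ gives $\Theta^{1-\beta}\ge c$, and a tolerance $A$ is halved only if $A^{1-\beta}>c$. Hence
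$$
A_t(i)\ge\tfrac12c^{1/(1-\beta)}=\tfrac12D(4C/\epsilon^2)^{1/(1-\beta)}\ge2D/\epsilon^2 .
$$
The second bound holds after step 1, and step 3 affects only an expert of gap zero. Finally, if $w_t(i)>0$, then $A_{t-1}(i)<\Theta$. In that case $A_{t-1}(i)\ge g_{t-1}(i)\ge g_t(i)-1$, so $w_t(i)\le1$.

(iii) We always have $g_t(e_t)\le\Theta$, so $g_t(e_t)\le A_t(e_t)$. By (i), each of the $k$ leaders contributes $\mu_t(i)A_t(i)\le c\Theta^\beta$ to $\mathbb E\,A_t(e_t)$.

(iv) For $r\in(0,1]$, the mean value theorem gives
$$
(1-\beta)(1-r)\le1-r^{1-\beta}\le(1-\beta)(1-r)/r. \tag{4}
$$
A soft drop of $i$ requires $w_t(i)>0$, and then $g_t(i)=\bar A_t(i)$. Take $r=A_{t-1}(i)/\bar A_t(i)$. Then $(1-r)\bar A_t(i)=w_t(i)$, and $1/r\le1+\epsilon$ by (ii). Given $e_{t-1}=i$, round $t$ therefore contributes at most $(1-\beta+\epsilon)w_t(i)$ to $F$.

Every incumbent starts with gap zero. So the cost of following the incumbent is the sum of the gaps at drops, plus $g_n(e_n)$. Now apply (iii). ■

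**Proof of Lemma 2:** For a term $J$ with last round $t$, let $x_J=\bar A_t(e_{t-1})$, and let $X=\mathbb E\sum_Jx_J$. The incumbent's tolerance does not decrease within a term. Hence $x_J$ is at least its initial tolerance, and also at least $\sum_{s\in J}w_s(e_{s-1})$.

For a set $J$ of rounds, put $W(J)=\sum_{t\in J}\sum_i\mu_{t-1}(i)w_t(i)$. Summing $W(J)$ over the terms gives $W$ in every realization. If $w_t(i)>0$, then $A_{t-1}(i)<\Theta$. Concavity and Lemma 1(i) thus yield
$$
c\sum_{t\in J}\sum_i\big(\bar A_t(i)^\beta-A_{t-1}(i)^\beta\big)\le\beta\sum_{t\in J}\sum_icA_{t-1}(i)^{\beta-1}w_t(i)\le2\beta W(J). \tag{5}
$$

*Step 1: bounding $X$.* Terms ending in soft drops contribute $F\le W$ to $X$. Those ending in hard drops contribute at most $G$. A last term that ends with neither a drop nor a halving contributes at most $B$, by Lemma 1(iii).

A halving in round $t\ge1$ contributes $\mu_{t-1}(a_t)A_{t-1}(a_t)\le cA_{t-1}(a_t)^\beta$. Consider the nonnegative potential $c\sum_iA_t(i)^\beta$, where the sum is over the $k$ leaders. It starts at no more than $B$, and by (5) its increases total at most $2\beta W$. The halving decreases it by at least $(1-2^{-\beta})cA_{t-1}(a_t)^\beta$, and $1-2^{-\beta}\ge\beta/2$. Halvings therefore contribute at most $2B/\beta+4W$, and
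$$
X\le5W+G+3B/\beta. \tag{6}
$$

*Step 2: rounds that are not useful.* Let $W'$ be the part of $W$ that comes from such rounds. Suppose that $t<n$, $e_{t-1}=i$, $w_t(i)>0$, and round $t$ is not useful. By (4), $i$ is dropped with probability at least $w_t(i)/(4\bar A_t(i))$. If it is dropped, the next term $J$ has $x_J\ge A_t(a_t)>K\bar A_t(i)$.

Different drops start different terms, and round $n$ contributes at most $1$ to $W'$. So $X\ge(K/4)(W'-1)=(W'-1)/\epsilon$. Since $X\ge1/\epsilon$ by Lemma 1(ii), we obtain
$$
W'\le2\epsilon X. \tag{7}
$$

*Step 3: the number of leaders seen by $H$.* Fix a term $J$, write $x=x_J$, and let $k_J$ be the number of distinct leaders at its checkpoints. Each of them has tolerance at most $Kx$ at some time in $J$. We split them according to their tolerance at the end of $J$.

At most $2(2Kx)^{1-\beta}/c$ of them end with tolerance at most $2Kx$. This follows from Lemma 1(i) if $2Kx<\Theta$, and from $k\le\Theta^{1-\beta}/c$ otherwise.

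For each of the others, $A(i)^\beta$ has grown during $J$ by at least $(2^\beta-1)(Kx)^\beta\ge\beta x^\beta/2$. By (5), there are at most $4W(J)/(cx^\beta)$ of these. As $CD^{1-\beta}=\epsilon c/K$, the two counts give
$$
CD^{1-\beta}k_Jx_J^\beta\le4\epsilon x_J+\epsilon W(J). \tag{8}
$$

*Step 4: the saving of $H$.* Let $U_J\le x_J$ be the sum of $w_t(e_{t-1})$ over the useful rounds of $J$. Let $n_J$ be the length of the sampled sequence, with $n_J=0$ if there is no checkpoint. Since $w_t\le1$,
$$
Dn_J\le U_J\le(D+1)(n_J+1).
$$
Both $n_J$ and $D+1$ are at most $\epsilon x_J$, so $Dn_J\ge U_J-2\epsilon x_J$.

At a checkpoint $t$ we have $g_t(e_{t-1})\ge\bar A_t(e_{t-1})$, with equality unless a hard drop ends the term. Hence the incumbent's gap grows by at least $D$ between consecutive checkpoints. By (3), on that segment the best pool member improves on the incumbent by at least $D$ times the corresponding summand of the saving of $H$.

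Now condition on the entire incumbent process. It does not depend on the coins of $H$, so the sampled sequences are fixed and the guarantee of $H$ applies. Using $n_J\le x_J/D$ and (8), the expected improvement in term $J$ is at least
$$
D\big(\sigma n_J-Ck_Jn_J^\beta\big)\ge\sigma U_J-6\epsilon x_J-\epsilon W(J).
$$
We sum over terms and take expectations. Since $\mathbb E\sum_JU_J=W-W'$, inequalities (6) and (7) show that the total expected improvement is at least
$$
\sigma W-8\epsilon X-\epsilon W\ge(\sigma-41\epsilon)W-G-B .
$$
Subtracting this from the bound in Lemma 1(iv) proves the first claim.

Finally, term $J$ has at most $n_J+2$ segments, and $D(n_J+2)\le U_J+\epsilon^2x_J$. Therefore $D\,\mathbb E\,S\le W+\epsilon^2X\le2W+G+B$. ■

**Proof of Lemma 3:** The empty pool is a $(0,1)$-rule. Let $H$ be the $(\sigma,C)$-rule for $j-1$, and let $\sigma'=\sigma+\beta-42\epsilon=j(1/M+2\epsilon)$. Then $\sigma'\le1$, because $j\le M-1$.

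Run $H^+(1/\epsilon,\Theta)$ on a gap sequence of length $n\le\Theta$. No gap exceeds $\Theta$, so $G=0$, and we also have $W\le n$. The saving is at least $n-R^{\rm seg}$. If $B\le\Theta$, Lemma 2 bounds its expectation from below by
$$
\sigma'n-2ck\Theta^\beta .
$$
If $B>\Theta$, this expression is negative and the bound is trivial.

To remove the dependence on $\Theta$, split time into blocks of lengths $1,2,4,\dots$. In each block, restart the rule with $\Theta$ equal to the block length, on the sequence sampled at consecutive times with scale $1$. By (3), the true saving is at least the sampled one.

The values $\Theta^\beta$ sum to at most $n^\beta/(1-2^{-\beta})\le2n^\beta/\beta$. We obtain a $(\sigma',4c/\beta)$-rule, and $4c/\beta\le16C/(\epsilon^3\beta)\le C/\epsilon^4$. ■

**Proof of Theorem 4:** Let $H$ be the rule of Lemma 3 with $j=M-1$, and define $\Theta$ by $\Theta^{1-\beta}=32c\Lambda/\epsilon$. Then $B\le\epsilon\Theta/32$. The ratio $\Gamma=\Theta/D$ does not depend on $D$, and
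$$
\Gamma=(128C\Lambda/\epsilon^3)^{1/(1-\beta)}\le(\Lambda\epsilon^{-4M})^{1/(1-\beta)}\le e^2\epsilon^{-16M}\Lambda^{M/(M-1)}. \tag{9}
$$
The last step uses $\frac1{1-\beta}-\frac M{M-1}\le352\epsilon\le2/\ln\Lambda$.

It suffices to prove the bound $2\sqrt{\Gamma T}/\epsilon$, which is trivial if $T<\Gamma$. Otherwise, set
$$
D=\frac1\epsilon\sqrt{T/\Gamma},\qquad\eta=\frac{\ln M}{\epsilon D}.
$$
Before the game, the learner chooses the first mode below with probability $1-\epsilon$, and the second with probability $\epsilon$. Both modes use the same incumbent process, so they have the same $W$ and $G$.

*First mode.* The learner uses the pools of $H^+(D,\Theta)$ and restarts Hedge on every segment. By (2), the regret is at most $R^{\rm seg}+\epsilon DS+\eta T/8$. Since $1-\beta-\sigma+44\epsilon=-2\epsilon(M-1)$, Lemma 2 bounds the expected regret by
$$
-2\epsilon W+3G+3B+\eta T/8. \tag{10}
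$$

*Second mode.* A *deep absence* of a former leader $i$ starts at the first time $s$, since $i$ was last the leader, at which $g_s(i)>\Theta$. It ends at the next time $s'$ with $a_{s'}=i$, if there is one. Let $Q$ be the total number of deep absences. At most $\Lambda$ of them are unfinished.

A hard drop of $i$ can occur only at the start $s$ of a deep absence. At that time $g_s(i)\le\Theta+1$ and $A_{s-1}(i)\ge\Theta-1$. By Lemma 1(i),
$$
G\le Q\,c(\Theta-1)^{\beta-1}(\Theta+1)\le2cQ\Theta^\beta=\frac{\epsilon\Theta Q}{16\Lambda}. \tag{11}
$$

The learner draws $r$ uniformly from $\{1,\dots,\Lambda\}$. It holds the incumbent and, once it has appeared, the $r$-th distinct leader. It follows the incumbent, except during the rounds $(s,s']$ of each deep absence of that leader. There it runs a fresh copy of Hedge on two options: that leader, and whoever is the incumbent. For an unfinished absence, this continues to the end of the game. By (2), the overhead is at most $\epsilon D$ per absence, plus $\eta T/8$ overall.

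During a finished absence, the absent expert costs less than $-\Theta$. Following the incumbent costs at least $-g_s(e_s)$, whose expectation is at least $-B$. The expected improvement over the incumbent is thus at least $\Theta-B-\epsilon D\ge\Theta/2$. For an unfinished absence it is at least $-\epsilon D\ge-\Theta/2$.

Averaging over $r$ and using (11), the total improvement is at least $Q\Theta/(2\Lambda)-\Theta\ge8G/\epsilon-\Theta$. By Lemma 1(iv), the expected regret in this mode is at most
$$
W+G+B-8G/\epsilon+\Theta+\eta T/8. \tag{12}
$$

In the mixture of (10) and (12), the coefficients of $W$ and $G$ are negative. Therefore
$$
\mathbb E\,R_T\le3B+\epsilon\Theta+\frac{\eta T}8\le D\Gamma+\frac{T\ln M}{8\epsilon D}\le\frac2\epsilon\sqrt{\Gamma T}.
$$
Substituting (9) completes the proof. ■

**Proof of Lemma 5:** Each scheduled expert arrives in stage $b\le n$ with probability exactly $p$. Indeed, by induction on $b$ this probability is
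$$
p\,\mathbb P(Z\ge b)+\sum_{s<b}p\,\mathbb P(Z=b-s)=p .
$$
We have $Z\le2Y$ and $\mathbb P(Y\ge y)=\prod_{j=2}^y(1-\beta/j)\le(2/(y+1))^\beta$. Hence $\mathbb P(Z\ge b)\le(4/b)^\beta$. As $\beta\le1/2$, summing over $b$ gives $1/p\le4n^{1-\beta}$.

The number of arrivals in a stage is therefore binomial with mean $\lambda=(\Lambda-1)p\ge\Lambda/(8n^{1-\beta})\ge4/\epsilon$. By Chebyshev's inequality, it is at most one with probability at most $\lambda/(\lambda-1)^2\le4/\lambda\le\epsilon$. ■

**Proof of Lemma 6:** We first record how the gaps evolve. After the opening rounds, they are multiples of $u$ between phases. A completed duel between two experts increases the loser's gap by $2u$ and each nonparticipant's gap by $u$. After every duel phase, exactly one expert has gap zero.

An expert with a positive gap between phases stays behind until it completes the climb to its next arrival. In particular, it loses at most one duel between two arrivals.

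Consider an expert launched with $Y=h$, and let $m=\lceil\epsilon(h+1)\rceil$. Its gap at launch is at most $(h+1)u\le mu/\epsilon$. Before arriving, it goes through $m$ climb phases and $m-1$ duel phases. A climb phase can reduce its gap by $2u/\epsilon$, so a full stage turns a gap $g$ into at most $\max\{g-u/\epsilon,2u\}$. Before the last climb the gap is thus at most $u/\epsilon$, and the expert arrives with gap zero. First arrivals also have gap zero, since the gap is at most $2u$ before the climb.

Define the *gain* in a round as $1/2$ minus the loss. The total gain of our expert in these $m$ climb phases equals the total growth of its gap over the duel phases since its previous arrival. This is at most
$$
(h+m)u\le(1+\epsilon)(h+1)u .
$$
If the expert is the leader at its launch, the total is at most $2(m-1)u\le2\epsilon(h+1)u$.

Let $\nu$ be the number of stages completed within $T$ rounds. It depends only on the random walks, so it is independent of the schedule. The quantity $t/2-L_t^*$ is constant outside duels. During a duel it never falls below its starting value, and it grows by $u$ in every completed stage with at least two arrivals. By Lemma 5,
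$$
\mathbb E[T/2-L_T^*]\ge(1-\epsilon)u\,\mathbb E\,\nu. \tag{13}
$$

We now bound the learner's gain. It is nonpositive in the opening rounds, and has conditional mean zero in every round of a duel. In climb phases, the learner gains only from climbing experts in its pool. No scheduled expert can be admitted before completing its first climb. The learner can profit from a later climb only if, at the launch, the expert was the leader or belonged to the pool of the round just played. We charge the entire gain of such a climb to its launch.

Condition on everything that has happened up to the end of a completed duel phase, including the learner's coins, but not on the launches about to take place. A scheduled expert that is not climbing, and has gone through $h$ duel phases since its arrival, is launched with probability $\beta/(h+1)$. There are at most $M$ pool members and one leader, so the expected charge is at most
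$$
\beta u\big(M(1+\epsilon)+2\epsilon\big)\le\big((1-4\epsilon)(1+\epsilon)+\epsilon\big)u\le(1-2\epsilon)u .
$$
The learner's expected gain is therefore at most $(1-2\epsilon)u\,\mathbb E\,\nu$. Together with (13), this gives $\mathbb E\,R_T\ge\epsilon u\,\mathbb E\,\nu$.

The opening and the $n$ stages have expected total length $2u+n(4u/\epsilon+4u^2)\le10nu^2\le T/2$. By Markov's inequality, $\nu=n$ with probability at least $1/2$. ■

**Proof of Theorem 7:** Let
$$
n^*=\min\big\{(\epsilon\Lambda/32)^{1/(1-\beta)},\ \epsilon^2T/20\big\}.
$$
If $n^*\ge1$, take $n=\lfloor n^*\rfloor$ and $u=\lfloor\sqrt{T/(20n)}\rfloor$. Then $u\ge1/\epsilon$, because $1/\epsilon$ is an integer. Lemma 6 gives expected regret $\Omega(\epsilon\sqrt{n^*T})$.

If $n^*<1$, use two experts whose losses are $(0,1)$ or $(1,0)$ according to fair coins. The expected regret is half the expected absolute value of a $T$-step simple random walk. This is $\Omega(\sqrt T)$, so the same bound holds.

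In both cases the losses are drawn independently of the learner, so for each learner some fixed sequence attains the bound. Finally, $\frac1{1-\beta}\le2$ and
$$
\frac M{M-1}-\frac1{1-\beta}\le\frac{16\epsilon}M\le\frac2{\ln\Lambda}.
$$
Hence $n^*=\Omega\big(\epsilon^2\min\{\Lambda^{M/(M-1)},T\}\big)$, and the theorem follows. ■

**Proof of Corollary 8:** Enlarging the pool can only help, so we may assume $M\ge2$. Let $x=(\ln\Lambda)/M$. For $T\ge\Lambda^2$, the numerator in Theorem 7 is at least $e^{x/2}\sqrt{\Lambda T}$. Thus $e^{x/2}/(1+x)^2=\mathcal O(\kappa)$, which implies $x=\mathcal O(\ln\kappa)$. ■

**Proof of Theorem 9:** For the lower bound, take two experts and divide time into independent epochs, each starting with a tie. In each epoch, draw $Y\ge1$ with $\mathbb P(Y\ge h)=1/h$, and choose a *laggard* by a fair coin. For $Y$ rounds the laggard has loss $1$ and the other expert has loss $0$. For the next $Y$ rounds the losses are reversed.

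The first round of an epoch costs the learner $1/2$ in expectation. From then until the epoch ends, the laggard cannot be admitted, and following the other expert costs nothing.

Suppose the laggard has fallen for $h\ge1$ rounds and the learner keeps it for one more. With probability $h/(h+1)$, that round costs $1$. Otherwise the reversal begins, and the rest of the epoch costs at least $-h$. These contributions cancel in expectation, and truncation at time $T$ can only reduce the refunds.

It follows that $\mathbb E\,R_T\ge\mathbb E\,\nu/2$, where $\nu$ is the number of epochs begun. We have $\sum_{j\le\nu}2\min\{Y_j,T\}\ge T$ and $\mathbb E\min\{Y,T\}\le1+\ln T$. Wald's identity now gives $\mathbb E\,\nu\ge T/(2(1+\ln T))$.

For the upper bound, let $\gamma=2\ln\Lambda/\ln T$. We may assume $\gamma\le1$. Draw $\theta$ uniformly from the $m=\Omega(\ln T)$ powers of two in $[\sqrt T,T]$. After each round, let $h$ be the time since the held expert was last the leader, and note that its gap is at most $h$. Replace it by the current leader with probability $\gamma/h$ if $1\le h<\theta$, and with certainty if $h=\theta$.

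The regret is the sum of the gaps at replacements, plus the final gap. Replacements with $h<\theta$ contribute at most $\gamma T$ in expectation. The final gap contributes at most $\mathbb E\,\theta\le2T/m$.

Consider a maximal run of $l$ times at which a given former leader is not the leader. It causes a replacement with $h=\theta$ only if $\theta\le l$, and then with probability at most
$$
\prod_{h<\theta}(1-\gamma/h)\le\theta^{-\gamma}\le1/\Lambda .
$$
Averaging over $\theta$, the run contributes at most $2l/(m\Lambda)$. The lengths of all such runs sum to at most $\Lambda T$. The expected regret is therefore at most $\gamma T+4T/m$. ■

## Appendix B. Additional claims

**Claim 10** *If $\Lambda>M$ and the learner chooses its pools deterministically, then some loss sequence with at most $\Lambda$ leaders gives $R_T\ge T/(M+1)$.*

**Proof** This is the usual paging argument. Take $M+1$ experts. In every round, give loss $1$ to the pool members and loss $0$ to the others. The pools are deterministic, so this sequence can be fixed in advance. The learner loses $T$, while the experts lose at most $MT$ in total. Hence $L_T^*\le MT/(M+1)$. ■
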